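\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pf}{P_{\sf fail}}
\newcommand{\Ex}{\mathcal{E}}
\DeclareMathOperator{\conv}{conv}
\newcommand*{\QED}{\hfill\ensuremath{\blacksquare}}

\title{The Optimal Training Exponent of Social Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how reliably a network of binary classifiers can be trained for social learning. The classifiers are frozen after training, and their outputs are averaged over a graph and over time. Training fails unless this average has the correct sign in expectation under both hypotheses. Suppose that each agent has $N$ training samples with equiprobable labels, that the training sets may be arbitrarily dependent, and that the logistic target risk of the network is known to be at most $R\in(0,\log 2)$. We show that the minimax failure probability is
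\[
\left[\frac1{\sqrt2}+\Big(1-\frac1{\sqrt2}\Big)\frac{R}{\log2}\right]^{N+o(N)}.
\]
A local training rule attains this value for all classes with vanishing worst-case Rademacher complexity, even if the logits are unbounded. No rule does better once the classes contain unconstrained logistic regression in three dimensions. With independent training sets, the exponents of the agents add up. For a single agent, the same limit applies, on suitable finite alphabets, to classifiers that read any fixed number of consecutive observations, whereas a nonlinear test on the histogram of the stream surpasses it.
\end{abstract}

\section{Introduction and Related Work}
Social learning enables networked agents to identify a state of nature from streaming observations, provided that they know the likelihoods~\cite{asl,book}. The Social Machine Learning (SML) strategy of Bordignon, Vlaski, Matta and Sayed~\cite{sml} replaces the likelihoods by trained classifiers. This creates a new source of error. Noise in the stream can be averaged out, but an unlucky training set biases the network permanently.

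Theorem~1 of~\cite{sml} shows that the probability of such a failure decays exponentially in the number $N$ of training samples. The exponent it guarantees is at most $(\log2-R^o)^2/(8B^2)$, where $R^o$ is the logistic target risk and $B$ bounds the logits. Later works refine the role of the network~\cite{journal}, allow other losses and finite streams~\cite{hu}, and cover approximate optimization~\cite{hu26}. Their training exponents retain the form of a squared margin divided by $B^2$, and the best possible exponent has remained undetermined.

Related questions have been studied for a single decision maker. Error exponents for classification with training sequences are known on finite alphabets, for tests that may use the whole histogram of the stream~\cite{gutman,zhou}. Minimax sample complexities are derived in~\cite{lfht}, and classifier-based tests achieve them up to constant or logarithmic factors~\cite{cat}. Large deviations in the length of the stream, for a given trained classifier, are analyzed in~\cite{braca}. To our knowledge, the exact training exponent of frozen classifiers was not known even for one agent.

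We therefore compute this exponent. We show that $i)$ a max--min training rule achieves the exponent displayed in the abstract for all classes of vanishing complexity; $ii)$ no rule exceeds it for logistic regression in dimension three or more; and $iii)$ the limit comes from averaging a frozen statistic, since other uses of the same data do better. The exponent does not involve $B$, and it is linear, rather than quadratic, in a small gap $\log2-R^o$.

Our arguments adapt several classical ideas. These are the use of convex hulls in lower bounds for testing~\cite{lecam}, the design of detectors through saddle points~\cite{gjn}, substitution functions for mixtures of experts~\cite{vovk}, and sample compression~\cite{lw}. A different bound on exponential moments in terms of Rademacher averages appears in~\cite{gm}.

\emph{Notation:} Bold letters denote random variables, a tilde marks training samples, and logarithms are natural. We write $Lc$ for the mean of a function $c$ under a distribution $L$. The uniform distribution on a finite set $\mathcal X$ is $U_{\mathcal X}$, the point mass at $x$ is $U_x$, and $\sigma(x)=1/(1+e^{-x})$.

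\section{The Training Problem}
We adopt the model of~\cite{sml}. There are $K$ agents and a state $\gamma\in\{-1,+1\}$. When $\gamma=\pm1$, agent $k$ observes features $\bm h_{k,i}\in\mathcal H_k$ that are i.i.d.\ over time with unknown distribution $L_k^\pm$. The agents are connected by a primitive left-stochastic matrix $[a_{jk}]$ with Perron eigenvector $\pi$. Given statistics $c_k:\mathcal H_k\to\mathbb R$ and a step-size $\delta$, agent $k$ decides according to the sign of
\begin{equation}
\bm\lambda_{k,i}=\sum_{j=1}^Ka_{jk}\big[(1-\delta)\bm\lambda_{j,i-1}+\delta\,c_j(\bm h_{j,i})\big].\label{eq:diff}
\end{equation}
For small $\delta$, the steady-state value of $\bm\lambda_{k,i}$ concentrates around the $\pi$-weighted mean of the statistics. As in~\cite{sml,journal,hu}, we identify \emph{consistent learning} with the event
\begin{equation}
\sum_{k=1}^K\pi_kL_k^+c_k>0>\sum_{k=1}^K\pi_kL_k^-c_k.\label{eq:cons}
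\end{equation}

Agent $k$ holds $N_k$ i.i.d.\ training pairs $(\widetilde{\bm h}_{k,n},\widetilde{\bm\gamma}_{k,n})$. Under their law $J_k$, the label is uniform and the feature follows $L_k^\pm$ given the label $\pm1$. A \emph{training rule} is any map, possibly randomized, from the $K$ training sets to statistics $c_1,\dots,c_K$. It is \emph{local} if $c_k$ uses only the data of agent $k$. We denote by $\Pf$ the probability that \eqref{eq:cons} is violated.

Each agent has a class $\mathcal F_k$ of logit functions. The individual and network \emph{target risks} are
\begin{equation}
R_k^o\triangleq\inf_{f\in\mathcal F_k}\E\log\Big(1+e^{-\widetilde{\bm\gamma}_{k,n}f(\widetilde{\bm h}_{k,n})}\Big),\qquad R^o\triangleq\sum_{k=1}^K\pi_kR_k^o .
\end{equation}
We measure complexity by the worst-case Rademacher average of the posteriors,
\begin{equation}
\rho_k(n)\triangleq\sup_{h_1,\dots,h_n}\E\sup_{f\in\mathcal F_k}\frac1n\sum_{j=1}^n\bm r_j\,\sigma(f(h_j)),\label{eq:rho}
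\end{equation}
where the $\bm r_j$ are independent uniform signs. We make the usual assumption that suprema and approximate maximizers are measurable.

In~\cite{sml}, $c_k$ is the empirical risk minimizer minus its training mean. For that rule, some dependence on $B$ is unavoidable. Take one agent, features in $\{-b,b,B\}$ with $b>0$ and $B>2b+1$, and the single logit $f(h)=h$. Let $L^-=U_{-b}$ and $L^+=(1-1/B)U_b+U_B/B$. Then $R^o\le\log(1+e^{-b})$ and $L^+f\le b+1$. If the first $\lceil(2b+1)N/B\rceil$ samples equal $B$, the training mean is at least $b+1$ and training fails. The exponent is thus at most $(2b+1)\log(2B)/B$, which vanishes as $B$ grows. We next introduce a rule that avoids this loss.

\section{Local Max--Min Classifiers}\label{sec:rule}
The following quantities are used throughout:
\begin{equation}
s\triangleq\frac1{\sqrt2},\qquad\alpha\triangleq\frac{\sqrt2-1}{\log2}\in\Big(\frac12,\frac35\Big),\qquad\beta(R)\triangleq s(1+\alpha R),\qquad\Ex(R)\triangleq-\log\beta(R).
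\end{equation}
Thus $\beta(R)$ is the bracket in the abstract, and $\beta(\log2)=1$. For $x\in(0,1]$, define
\begin{equation}
\ell(x)\triangleq s(1-\alpha\log x),\qquad\psi(x)\triangleq\max\{1/\ell(x),\,s\}\in[s,2s].
\end{equation}

We describe the rule for one agent and drop the index $k$. It has two parameters, $\eta\in(0,1/4]$ and $\theta\in[s,1]$. Let $\mathcal P$ be the class of smoothed posteriors $p=\eta+(1-2\eta)\sigma(f)$, with $f\in\mathcal F$. We write $p(+1|h)=p(h)$ and $p(-1|h)=1-p(h)$. The statistic is sought in the convex class
\begin{equation}
\mathcal U\triangleq\conv\big\{\psi(\bar p')-\psi(1-\bar p)\;:\;\bar p,\bar p'\in\conv\mathcal P\big\},
\end{equation}
whose members satisfy $|u|\le s$. For $p\in\mathcal P$ and $u\in\mathcal U$, introduce two positive functions and two training scores:
\begin{equation}
g^\pm_{p,u}(h,\gamma)\triangleq\ell(p(\gamma|h))\pm u(h)\,\mathbb I\{\gamma=\pm1\},\qquad
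\bm S^\pm(u)\triangleq\inf_{p\in\mathcal P}\frac1N\sum_{n=1}^N\log g^\pm_{p,u}(\widetilde{\bm h}_n,\widetilde{\bm\gamma}_n).
\end{equation}
The agent increases the concave function $\bm S^++\bm S^-$ until it finds $\bm u\in\mathcal U$ with
\begin{equation}
\bm S^+(\bm u)+\bm S^-(\bm u)\ge-2\eta.\label{eq:feas}
\end{equation}
It then debiases $\bm u$ by half the difference of the scores:
\begin{equation}
\bm c(h)=\frac{\bm u(h)}{2\theta}-\bm t,\qquad\bm t\triangleq\frac{\bm S^+(\bm u)-\bm S^-(\bm u)}2.\label{eq:rule}
\end{equation}

The main point is that \eqref{eq:feas} can be met on \emph{every} training set. To prove it, we need Jensen's inequality for a function that need not be convex.

\begin{lemma}[\textbf{Jensen's Inequality without Convexity}]\label{lem:jensen}
Let $\bm x$ take finitely many values in $(0,1)$, with mean $\bar x$. For every $d\ge\bar x$,
\begin{equation}
\E\log(d-\alpha\log\bm x)\ge\log(d-\alpha\log\bar x).
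\end{equation}\QED
\end{lemma}
\begin{proof}
Put $D(x)=d-\alpha\log x$ and $F=\log D$ on $(0,1]$. It suffices to show that the tangent to $F$ at $\bar x$ lies below $F$. The sign of $F''$ is that of the decreasing function $D(x)-\alpha$, and $D(\bar x)\ge\alpha(\bar x-\log\bar x)\ge\alpha$. Hence $F$ is convex on $(0,x_1]$ and concave on $[x_1,1]$, for some $x_1\in[\bar x,1]$. The tangent therefore needs to be checked only at $x=1$. Writing $\bar x=e^{-v}$ and $D=D(\bar x)=d+\alpha v$, the condition there is
\[
D\log(D/d)\le\alpha(e^v-1).
\]
Since $\log y\le(y-1)/\sqrt y$ for $y\ge1$, the left side is at most $\alpha v\sqrt{D/d}\le\alpha v\sqrt{1+\alpha ve^v}$. After squaring, it is enough to have $e^{-v}+\alpha v\le(2\cosh v-2)/v^2$. The right side is at least $1+v^2/12+v^4/360$, so it is enough to prove
\begin{equation}
\frac{1-e^{-v}}v+\frac v{12}+\frac{v^3}{360}-\frac35\ge0.\label{eq:elem}
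\end{equation}
Let $y=v/(1-e^{-v})=v/2+(v/2)\coth(v/2)\le1+v/2+v^2/12$. The tangent bound $1/y\ge4/5-4y/25$ shows that the left side of \eqref{eq:elem} is at least
\[
\frac{5v^3-24v^2+6v+72}{1800}=\frac{(v-3.1)^2(5v+7)+1.35v+4.73}{1800}>0.\qedhere
\]
\end{proof}

\begin{lemma}[\textbf{Substitution Inequality}]\label{lem:sub}
Let $\bm x,\bm x'$ take finitely many values in $(0,1)$, with means $\bar x,\bar x'$, and let $u=\psi(\bar x')-\psi(1-\bar x)$. Then
\begin{equation}
\E\log(\ell(\bm x)+u)+\E\log\ell(\bm x')\ge0.\label{eq:sub}
\end{equation}\QED
\end{lemma}
\begin{proof}
Lemma~\ref{lem:jensen} with $d=1$ shows that $\log\ell$ is convex. In particular $\ell(\bar x)\ell(1-\bar x)\ge\ell(1/2)^2=1$. Together with $\ell\ge s$, this gives $\ell(\bar x)\ge\psi(1-\bar x)$, and hence $\ell(\bar x)+u\ge\psi(\bar x')$.

Next, $\ell(x)+u=s(d-\alpha\log x)$ with $d=1+u/s$. Let $V=-\alpha\log(1-\bar x)$. From $\alpha\ge1/2$ and $-\log(1-x)\ge2x/(2-x)$ we get $V\ge\bar x/(2-\bar x)$. Using $\psi(\bar x')\ge s$ and $s^2=1/2$,
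\[
d\ge2-\frac{\psi(1-\bar x)}s=\min\Big\{1,\frac{2V}{1+V}\Big\}\ge\bar x.
\]
Lemma~\ref{lem:jensen} thus applies to both terms of \eqref{eq:sub}. Their sum is at least $\log[\psi(\bar x')\ell(\bar x')]\ge0$.
\end{proof}

\begin{lemma}[\textbf{Feasibility of Training}]\label{lem:feas}
For every training set, some $u\in\mathcal U$ satisfies \eqref{eq:feas}.\QED
\end{lemma}
\begin{proof}
Let $\Psi(u;p,p')$ be the training average of $\log g^+_{p,u}+\log g^-_{p',u}$. Its infimum over $(p,p')\in\mathcal P^2$ is $S^+(u)+S^-(u)$. It depends on $(p,p')$ through $2N$ numbers in $[\eta,1-\eta]$, and it is Lipschitz in these numbers uniformly in $u$. There is therefore a finite set $\mathcal A\subset\mathcal P^2$ such that $S^+(u)+S^-(u)\ge\min_{\mathcal A}\Psi(u;\cdot)-\eta$ for all $u$.

Consider any distribution of $(\bm p,\bm p')$ on $\mathcal A$, with means $\bar p,\bar p'$, and choose $u=\psi(\bar p')-\psi(1-\bar p)$. At a training pair $(h,+1)$, apply Lemma~\ref{lem:sub} to $(\bm x,\bm x')=(\bm p(h),\bm p'(h))$. At a pair $(h,-1)$, apply it to $(\bm x,\bm x')=(1-\bm p'(h),1-\bm p(h))$, for which the shift in the lemma equals $-u(h)$. In both cases the pair contributes a nonnegative amount to $\E\Psi(u;\bm p,\bm p')$.

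This expectation is concave in $u$ and linear in the distribution, which ranges over a simplex. By the minimax theorem~\cite{sion}, $\sup_{u\in\mathcal U}\min_{\mathcal A}\Psi(u;\cdot)\ge0$. Any $u$ within $\eta$ of the supremum satisfies \eqref{eq:feas}.
\end{proof}

\section{The Optimal Training Exponent}
\subsection{Achievability}
The guarantee involves the tangent lines of the convex function $\Ex$,
\begin{equation}
\Ex_\theta(R)\triangleq1-\log\theta-\beta(R)/\theta,
\end{equation}
which satisfy $\Ex_\theta(R)=\Ex(R)$ when $\theta=\beta(R)$. It also involves the complexity penalty
\begin{equation}
\varepsilon_k\triangleq4\eta_k+\min_{1\le n\le N_k}\Big\{\frac{170\,\rho_k(n)}{\eta_k}+\frac{3n}{N_k}\log\frac1{\eta_k}\Big\}.\label{eq:eps}
\end{equation}

\begin{theorem}[\textbf{Achievable Exponent}]\label{th:ach}
Let agent $k$ compute $\bm c_k$ from \eqref{eq:rule} with parameters $\eta_k,\theta_k$. The following bounds hold for all likelihoods.

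$i)$ If $N_k=N$ and $\theta_k=\theta$ for all $k$, then, under any dependence among the training sets,
\begin{equation}
\Pf\le2\exp\Big\{-N\Big(\Ex_\theta(R^o)-\sum_{k=1}^K\pi_k\varepsilon_k\Big)\Big\}.
\end{equation}

$ii)$ If the training sets are independent and agent $k$ uses the statistic $(N_k/\pi_k)\bm c_k$, then
\begin{equation}
\Pf\le2\exp\Big\{-\sum_{k=1}^KN_k\big(\Ex_{\theta_k}(R_k^o)-\varepsilon_k\big)\Big\}.
\end{equation}\QED
\end{theorem}
\begin{proof}
We first show that every agent satisfies, for both signs,
\begin{equation}
\E\exp\{\mp NL^\pm\bm c\}\le\exp\{-N(\Ex_\theta(R^o)-\varepsilon)\}.\label{eq:mgf}
\end{equation}
In Steps 1--3 the index $k$ is dropped, so $R^o$ is the agent's own target risk. Let $\bm z_1,\dots,\bm z_N$ be the training pairs and $\bm M$ their empirical distribution. Define
\[
\phi_g\triangleq\log(g/\theta)+1-Jg/\theta,\qquad\bm Z^\pm\triangleq\sup_{g\in\mathcal G^\pm}\bm M\phi_g,\qquad\mathcal G^\pm\triangleq\{g^\pm_{p,u}:p\in\mathcal P,\ u\in\mathcal U\}.
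\]
Since $xe^{1-x}\le1$, we have $Je^{\phi_g}\le1$. Since $g\le s(2+\alpha\log(1/\eta))$ and $\theta\ge s$, we also have $\phi_g\le2+\log(1/\eta)\le3\log(1/\eta)$.

\emph{Step 1: A deterministic bound.} Take $f\in\mathcal F$ with logistic risk $R(f)$ and smoothed posterior $p$, and put $\bar\ell=J\ell(p(\gamma|h))$. The bounds $p(\gamma|h)\ge(1-2\eta)\sigma(\gamma f(h))$ and $-\log(1-2\eta)\le4\eta$ yield $\bar\ell/\theta\le\beta(R(f))/\theta+3\eta$. Let $g=g^\pm_{p,\bm u}$. Because the labels are uniform, $Jg=\bar\ell\pm L^\pm\bm u/2$. By \eqref{eq:feas}, $\pm\bm t\le\bm S^\pm(\bm u)+\eta\le\bm M\log g+\eta$. Consequently,
\[
\mp L^\pm\bm c=\frac{\bar\ell-Jg}\theta\pm\bm t\le\bm M\phi_g-\Ex_\theta(R(f))+4\eta.
\]
Letting $R(f)$ approach $R^o$ gives
\begin{equation}
\mp L^\pm\bm c\le\bm Z^\pm-\Ex_\theta(R^o)+4\eta.\label{eq:det}
\end{equation}

\emph{Step 2: Complexity.} Let $\varrho(n)$ be the worst-case Rademacher average of $\{\log g:g\in\mathcal G^\pm\}$, defined as in \eqref{eq:rho}. Wherever $\psi(x)>s$ we have $x>e^{-2}$ and $0\le\psi'(x)\le\alpha/(sx)<7$, so $\psi$ is $7$-Lipschitz. The Rademacher average of $\mathcal P$ is at most $\rho(n)$. By the contraction principle and invariance under convex hulls~\cite{bbl}, that of $\mathcal U$ is at most $14\rho(n)$.

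Write $q=p(\gamma|h)\in[\eta,1-\eta]$. Then $g\ge\ell(q)-s\ge s\alpha(1-q)$. The partial derivatives of $\log g$ with respect to $p(h)$ and $u(h)$ are thus bounded in magnitude by $1/(q(1-q))\le2/\eta$ and $1/(s\alpha\eta)\le3/\eta$. Hence $\log g$ is $(4/\eta)$-Lipschitz in $(p(h),u(h))$. The vector contraction inequality~\cite{maurer} states that applying $\Lambda$-Lipschitz functions to a class of $\mathbb R^2$-valued maps gives a Rademacher average of at most $\sqrt2\Lambda$ times the sum of those of the two coordinates. It follows that
\begin{equation}
\varrho(n)\le\sqrt2\,(4/\eta)\,15\rho(n)\le85\rho(n)/\eta.\label{eq:rad}
\end{equation}

\emph{Step 3: The exponential moment.} Draw $n$ indices independently and uniformly from $\{1,\dots,N\}$. Let $\bm g\in\mathcal G^\pm$ maximize, to within $\zeta>0$, the average of $\phi_g$ over the selected pairs, and choose it as a function of those pairs only. Given the training set, the selected pairs are i.i.d.\ from $\bm M$. By symmetrization~\cite{bbl}, the supremum over $g$ of their average of $\phi_g$ minus $\bm M\phi_g$ has mean at most $2\varrho(n)$, since the additive constants in $\phi_g$ cancel. Writing $\E_I$ for the expectation over the indices, we obtain $\E_I\bm M\phi_{\bm g}\ge\bm Z^\pm-2\varrho(n)-\zeta$. Jensen's inequality gives
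\[
\exp\{N(\bm Z^\pm-2\varrho(n)-\zeta)\}\le\E_I\prod_{j=1}^Ne^{\phi_{\bm g}(\bm z_j)}.
\]
Now fix the indices and the selected pairs. The selected factors, of which there are at most $n$, are each at most $\eta^{-3}$. The other factors are independent with means at most one. Letting $\zeta\to0$, we get $\E e^{N\bm Z^\pm}\le e^{2N\varrho(n)}\eta^{-3n}$. With \eqref{eq:det} and \eqref{eq:rad}, this proves \eqref{eq:mgf}.

\emph{Step 4: The network.} In case $i)$, the inequalities of Markov and H\"older give
\[
\P\Big(\pm\sum_k\pi_kL_k^\pm\bm c_k\le0\Big)\le\prod_k\big(\E e^{\mp NL_k^\pm\bm c_k}\big)^{\pi_k}.
\]
Insert \eqref{eq:mgf}, use that $\Ex_\theta$ is affine, and add the two signs. In case $ii)$, the probability of $\pm\sum_kN_kL^\pm_k\bm c_k\le0$ is at most $\prod_k\E e^{\mp N_kL_k^\pm\bm c_k}$ by independence, and we conclude in the same way.
\end{proof}

If $\rho_k(n)\to0$ and $\eta_k$ decreases slowly enough, then $\varepsilon_k\to0$. If $\rho_k(n)=\mathcal O(n^{-1/2})$, the choices $\eta_k=N_k^{-1/5}/4$ and $n=\lceil N_k^{4/5}\rceil$ give $\varepsilon_k=\mathcal O(N_k^{-1/5}\log N_k)$. Agents that know a bound $R^o\le R$ set $\theta=\beta(R)$ and obtain the exponent $\Ex(R)$. Agents with no such knowledge can set $\theta=1$. They obtain $1-\beta(R^o)\approx0.4226(\log2-R^o)$, which is at least $84\%$ of $\Ex(R^o)$ for every $R^o\le\log2$.

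\subsection{Converse}
The hard instances contain a feature value that is frequent under one class but, by chance, absent from that class's training samples. The same value is rare under the other class, where it is hidden among many equally rare values.

\begin{theorem}[\textbf{Limit on All Training Rules}]\label{th:conv}
Assume that each $\mathcal H_k$ is a Euclidean space of dimension at least three and that $\mathcal F_k$ contains all linear logits $w^\top h$. Let the training sets be independent, with total size $N_{\sf tot}=\sum_kN_k$, and let
\[
(1+\log N_{\sf tot})/N_{\sf tot}\le R_k\le\log2,\qquad k=1,\dots,K.
\]
For every training rule, local or not, there are likelihoods with $R_k^o\le R_k$ for all $k$ such that
\begin{equation}
\Pf\ge\frac1{16N_{\sf tot}^3}\prod_{k=1}^K\beta(R_k)^{N_k}.
\end{equation}\QED
\end{theorem}
\begin{proof}
\emph{Step 1: The instances.} Let $m$ be a positive integer with $\xi\triangleq(1+\log m)/m\le\min_kR_k$, and put $\tau_k=1-(R_k-\xi)/\log2\in(0,1]$. In the first three coordinates, let $\mathcal V$ consist of the points $x_i=(1,i,i^2)$ for $1\le i\le m$. Let $\mathcal W$ consist of the points $x_i=-(1,i,i^2)$ for $m<i\le2m$. We define $2m$ instances, indexed by $j$:
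\begin{align}
x_j\in\mathcal W:\quad&L_k^+=(1-\tau_k)U_0+\tau_k\frac{U_{\mathcal V}+U_{x_j}}2,&&L_k^-=(1-\tau_k)U_0+\tau_kU_{\mathcal W},\label{eq:instW}\\
x_j\in\mathcal V:\quad&L_k^-=(1-\tau_k)U_0+\tau_k\frac{U_{\mathcal W}+U_{x_j}}2,&&L_k^+=(1-\tau_k)U_0+\tau_kU_{\mathcal V}.\label{eq:instV}
\end{align}
In instance $j$, choose $w$ so that $w^\top(1,i,i^2)=(2(i-j)^2-1)\log m$ for all $i$. Every pair $(h,\gamma)$ of positive probability with $h\ne0$ then has $\gamma w^\top h\ge\log m$, with one exception. The exception is $x_j$ with its less likely label, which has probability $\tau_k/(2m)$ and $\gamma w^\top h=-\log m$. Hence
\begin{equation}
R_k^o\le(1-\tau_k)\log2+\log\Big(1+\frac1m\Big)+\frac{\log m}{2m}\le R_k.\label{eq:risk}
\end{equation}

\emph{Step 2: Any statistics fail in some instance.} Let $T_k=(1-\tau_k)U_0+\tau_k(U_{\mathcal V}+U_{\mathcal W})/2$. This is the average of $L_k^+$ over \eqref{eq:instW}, and also the average of $L_k^-$ over \eqref{eq:instV}. If $\sum_k\pi_kT_kc_k\le0$, the first inequality in \eqref{eq:cons} fails in some instance \eqref{eq:instW}. Otherwise, the second fails in some instance \eqref{eq:instV}.

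\emph{Step 3: Training data common to all instances.} Delete the term $U_{x_j}$ from the law of one training pair. What remains is a sub-probability measure that does not depend on $j$ within each family. It has mass $1-\tau_k$ at the origin. On $\mathcal V\times\{+1\}$ and $\mathcal W\times\{-1\}$ it is uniform, with masses $(\tau_k/4,\tau_k/2)$ in \eqref{eq:instW} and $(\tau_k/2,\tau_k/4)$ in \eqref{eq:instV}. Let $Q$ and $Q'$ be the products of these measures over all training pairs. In every instance, a realization $z$ of the training data has probability at least $\min\{Q(z),Q'(z)\}$. By Step 2, the $2m$ failure probabilities sum to at least
\[
\sum_z\min\{Q(z),Q'(z)\}=\sum_z\sqrt{Q(z)Q'(z)}\;2^{-|n_{\mathcal V}(z)-n_{\mathcal W}(z)|/2},
\]
where $n_{\mathcal V}$ and $n_{\mathcal W}$ count the samples in $\mathcal V$ and $\mathcal W$.

The measure $\sqrt{QQ'}$ is also a product. Each factor belonging to agent $k$ gives mass $s\tau_k/2$ to each of $\mathcal V$ and $\mathcal W$, so its total mass is $1-\tau_k+s\tau_k=\beta(R_k-\xi)$. After normalization, and given $n_{\mathcal V}+n_{\mathcal W}$, the count $n_{\mathcal V}$ is binomial with parameter $1/2$. Thus $|n_{\mathcal V}-n_{\mathcal W}|\le1$ with probability at least $1/(N_{\sf tot}+1)$, and
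\begin{equation}
\sum_z\min\{Q(z),Q'(z)\}\ge\frac{\prod_k\beta(R_k-\xi)^{N_k}}{\sqrt2\,(N_{\sf tot}+1)}.\label{eq:overlap}
\end{equation}
Finally, take $m=N_{\sf tot}$. Since $\xi\le\log2$, we have $\beta(R_k-\xi)\ge(1-\alpha\xi)\beta(R_k)\ge e^{-\xi}\beta(R_k)$, and $e^{-m\xi}=1/(em)$. The claim follows on dividing \eqref{eq:overlap} by $2m$ and using $2\sqrt2\,e\,m^2(m+1)\le16m^3$.
\end{proof}

The two theorems match at the exponential scale.

\begin{theorem}[\textbf{Optimal Training Exponent}]\label{th:exact}
Fix the network and let $N_k=N$. Assume that each $\mathcal F_k$ contains all linear logits in dimension at least three and that $\rho_k(n)\to0$. For $R\in(0,\log2)$,
\begin{equation}
\lim_{N\to\infty}-\frac1N\log\Big(\inf_{\text{\rm rules}}\ \sup_{R^o\le R}\Pf\Big)=-\log\left[\frac1{\sqrt2}+\Big(1-\frac1{\sqrt2}\Big)\frac R{\log2}\right]=\Ex(R),
\end{equation}
where the supremum ranges over the likelihoods and the dependence among training sets. If the training sets are independent and the constraints are $R_k^o\le R_k$, with $R_k\in(0,\log2]$, the limit is $\sum_k\Ex(R_k)$. Local rules attain both limits.\QED
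\end{theorem}
\begin{proof}
Achievability is Theorem~\ref{th:ach} with $\theta=\beta(R)$ or $\theta_k=\beta(R_k)$. The converse under independence is Theorem~\ref{th:conv}. Under dependence, give all agents the same likelihoods and the same training set, in their first three coordinates. Then $\sum_k\pi_kc_k$ is a training rule for a single agent, and Theorem~\ref{th:conv} applies with $K=1$.
\end{proof}

Thus pooling the training data at a fusion center does not increase the exponent. Moreover, $\Ex(R)<\frac12\log2$. However small the positive risk level, no rule makes the worst-case failure probability decay as fast as $2^{-N/2}$ under arbitrary dependence.

\subsection{Logistic Regression and Neural Networks}
Since $\sigma(f)=\int_0^1\mathbb I\{\sigma(f)>x\}\,dx$, we have $\rho_k(n)=\mathcal O(n^{-1/2})$ whenever the superlevel sets of $\mathcal F_k$ have finite VC dimension~\cite{bbl}. Theorem~\ref{th:exact} therefore applies to logistic regression with unconstrained weights in dimension at least three. It also applies to ReLU networks of any fixed architecture with unconstrained weights, at least three inputs, and at least two units per hidden layer. Such networks have finite VC dimension~\cite{bhlm} and represent every linear function.

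For the norm-constrained networks of~\cite[Lemma~1]{sml}, contraction gives $\rho_k(n)=\mathcal O(n^{-1/2})$, so the exponent $\Ex(R)$ is achievable. A particular constrained class may admit a larger exponent. No larger one holds for all bounded classes, however. If $m$ is kept fixed in \eqref{eq:overlap}, a class of $2m$ bounded logits on $2m+1$ points already limits the exponent to $\Ex(R-\xi)$, and $\xi\to0$ as $m$ grows.

We do not claim that the lower-order term \eqref{eq:eps} is optimal, or that \eqref{eq:feas} can be solved efficiently for neural networks.

\section{Classifiers with Memory}
One might attribute the converse to the fact that each classifier sees one observation at a time. To examine this, let a single agent feed \eqref{eq:diff} with a frozen statistic $c(\bm h_{i-\omega+1},\dots,\bm h_i)$ of the last $\omega$ observations. Condition \eqref{eq:cons} becomes
\begin{equation}
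F(L^+)>0>F(L^-),\qquad F(L)\triangleq L^{\otimes\omega}c.\label{eq:window}
\end{equation}
In this section $\mathcal H$ is finite and all logits are allowed, so $R^o$ is the conditional entropy of the label given the feature.

\begin{theorem}[\textbf{Cost of Averaging a Frozen Statistic}]\label{th:memory}
Let $K=1$ and $R\in(0,\log2)$.

$i)$ For every window length $\omega$ and every $\zeta>0$, there is a finite alphabet with the following property. For all large $N$, every training rule violates \eqref{eq:window} with probability at least $e^{-N(\Ex(R)+\zeta)}$ for some likelihoods with $R^o\le R$.

$ii)$ On every finite alphabet, there is a test based on the training set and the running histogram of the stream with the following property. If $R^o\le R$, then outside a training event of probability at most $3(N+1)^{2|\mathcal H|}(R/\log2)^{N/2}$, its decisions are eventually correct, almost surely, under both hypotheses.\QED
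\end{theorem}
\begin{proof}
$i)$ Fix $m$ with $2\xi<R$, where $\xi=(1+\log m)/m$, and put $\tau=1-(R-2\xi)/\log2$. Fix an integer $b>2\omega^2(4\omega m)^\omega$. Let $\mathcal H=\{0\}\cup\mathcal V\cup\mathcal W$ with $|\mathcal V|=|\mathcal W|=mb$, and let $T=(1-\tau)U_0+\tau(U_{\mathcal V}+U_{\mathcal W})/2$. Let $\mathcal L$ be the finite set of averages of at most $\omega$ members, with repetition, of $\{T\}\cup\{U_x:x\in\mathcal H\}$.

We make two changes to \eqref{eq:instW}--\eqref{eq:instV}. First, $U_{x_j}$ becomes $U_{\mathcal X}$, where $\mathcal X$ is any subset of size $b$ of $\mathcal W$ or of $\mathcal V$, respectively. Second, the likelihood $L$ containing this term becomes $L_{\mathcal X,G}=(1-1/m)L+G/m$, where $G\in\mathcal L$. The number of instances $(\mathcal X,G)$ does not depend on $N$. To bound their risk, take the logit equal to $0$, $\log m$ and $-\log m$ on $\{0\}$, $\mathcal V$ and $\mathcal W$, and reverse its sign on $\mathcal X$. As in \eqref{eq:risk}, its risk before the second change is at most $R-\xi$. That change adds at most $\log(1+m)/(2m)\le\xi$.

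We claim that every $c$ fails in some instance. Symmetrizing $c$ leaves $F$ unchanged, and $c=0$ always fails, so assume that $c$ is symmetric with $\max|c|=1$. Regard $c$ as a multilinear form on signed measures. The polarization identity is
\[
c(\mu_1,\dots,\mu_\omega)=\frac1{\omega!}\sum_{\emptyset\ne I\subseteq\{1,\dots,\omega\}}(-1)^{\omega-|I|}\,|I|^\omega\,F\Big(\frac1{|I|}\sum_{i\in I}\mu_i\Big).
\]
Put $T_G=(1-1/m)T+G/m$, so that $U_x=mT_{U_x}-(m-1)T_T$. Substitute this into each argument of $c(U_{x_1},\dots,U_{x_\omega})$, expand, and apply polarization. The result is $1\le(2m)^\omega(2\omega)^\omega\max_{G\in\mathcal L}|F(T_G)|$. Hence $|F(T_G)|>2\omega^2/b$ for some $G\in\mathcal L$.

Now let $\mathcal X$ be a uniformly random subset of size $b$ of $\mathcal W$. Up to $\omega$ draws from $U_{\mathcal X}$ have the same law as draws from $U_{\mathcal W}$, once both are conditioned on having no repetition. Therefore $\E L_{\mathcal X,G}^{\otimes\omega}$ is within $\omega^2/b$ of $T_G^{\otimes\omega}$ in total variation, and $\E F(L_{\mathcal X,G})$ has the sign of $F(T_G)$. The same holds for subsets of $\mathcal V$. If that sign is negative, some $\mathcal X\subset\mathcal W$ gives $F(L^+)<0$. If it is positive, some $\mathcal X\subset\mathcal V$ gives $F(L^-)>0$. This proves the claim.

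In every instance, the law of the training set dominates $(1-1/m)^N\min\{Q,Q'\}$, with $Q,Q'$ formed as before. By the computation leading to \eqref{eq:overlap}, the failure probabilities sum to at least $[(1-1/m)\beta(R-2\xi)]^N/(\sqrt2(N+1))$. Choosing $m$ large enough proves $i)$.

$ii)$ Let $\kappa=\sqrt{R/\log2}$. The squared Bhattacharyya coefficient $(\sum_h\sqrt{L^+(h)L^-(h)})^2$ is at most the conditional entropy of the label in bits~\cite{arikan}. The coefficient is thus at most $\kappa$ when $R^o\le R$. Given the empirical training distribution $M$, call a pair $(L^+,L^-)$ with joint law $J$ \emph{plausible} if $R^o\le R$ and $D_{\sf KL}(M\|J)\le-\log\kappa-1/N$. Let $\mathcal T^\pm$ be the set of the components $L^\pm$ of plausible pairs. Both sets are compact.

They are also disjoint. Otherwise, there would be plausible pairs $(T,L^-)$ and $(L^+,T)$, with joint laws $J_1$ and $J_2$. The sum $\sum\sqrt{J_1J_2}$ is the average of the coefficients of the two pairs, so it is at most $\kappa$. Jensen's inequality would give
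\[
D_{\sf KL}(M\|J_1)+D_{\sf KL}(M\|J_2)\ge-2\log\sum\sqrt{J_1J_2}\ge-2\log\kappa,
\]
which contradicts plausibility.

The test selects the set, $\mathcal T^+$ or $\mathcal T^-$, that is nearer to the histogram of the stream. If the true pair is plausible, the test is eventually correct by the strong law of large numbers. Finally, the method of types~\cite{ct} gives $\P(D_{\sf KL}(\bm M\|J)>x)\le(N+1)^{2|\mathcal H|}e^{-Nx}$. Taking $x=-\log\kappa-1/N$ yields the stated bound.
\end{proof}

For $x=R/\log2\in(0,1)$ we have $\sqrt x\le(1+x)/2<\beta(R)$. The exponent in part $ii)$ is therefore strictly larger than $\Ex(R)$ at every risk level, and it diverges as $R\to0$, while $\Ex(R)$ stays below $\frac12\log2$. The training data thus support a higher reliability than can be obtained, uniformly over alphabets, by thresholding the average of a frozen classifier with a fixed window.

\end{document}
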